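\documentclass[11pt]{article}
\usepackage{times}
\usepackage{indentfirst}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\PB}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf\Large A short proof of stochastic stability for perfect
integrate-and-fire inhibitory neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Prasolov's stability theorem for a Markov network of
inhibitory neurons driven by a spectrally positive L\'evy process whose law has
an absolutely continuous component. The neurons share a negative drift, and the
mean of a signal depends only on its sender and is smaller than the sender's
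mean reset level. The theorem states that the network is Harris positive
recurrent and converges in total variation. We replace the fluid approximation
by one pathwise inequality for an explicit piecewise linear function. Only first
moments are needed.
\end{abstract}

\section{Introduction}

We consider $N$ inhibitory neurons of \textit{perfect integrate-and-fire} type
(see Burkitt (2006) for background). The state $Z_i(t)$ of neuron $i$ is the
distance from its membrane potential to the firing threshold. Between spikes,
the vector $Z(t)$ has the increments of a L\'evy process with negative drift and
no negative jumps. A neuron spikes when its state comes down to zero. It is then
reset to a random positive level, and it sends random positive signals which are
added to the other states.

Inhibition can silence a part of such a network forever. Prasolov (2018) showed
that this does not happen if the drifts are equal and each neuron sends the same
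mean signal to all the others, smaller than its own mean reset level. With
non-degenerate noise, the Markov process $Z$ is then Harris positive recurrent
and converges in total variation. His proof, the only one we know of,
establishes relative compactness of the rescaled processes, identifies their
fluid limits, solves the fluid equations on every face of the orthant, and
returns to $Z$ by the method of Dai (1995). A minorization condition is then
obtained by controlling the first two spikes and comparing Brownian bridges.

We prove the same theorem directly. There is a weighted sum $\bp\cdot Z$ of the
states which, at every spike, gains on average exactly as much as a neuron
receiving the signal. Hence $Z_i-\bp\cdot Z$ does not feel, on average, the
spikes of the other neurons. It has a constant negative drift between the spikes
of neuron $i$, and it is non-positive whenever that neuron fires. Looking back
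to the last spike of each neuron, we find that $\max_i Z_i-\bp\cdot Z$ satisfies
Foster's criterion. For the minorization, we note that spikes only push upwards.
So the noise can carry the process away from the boundary, however the spikes
occur, and can then spread its law with no spike at all.

The model without noise was studied by Cottrell (1992) and by Fricker
\textit{et al.} (1994), who treated fully connected networks among others.
Goncalves (2023) used Lyapunov and Doeblin conditions for a variant in which
neurons spike at state-dependent rates. Several of our tools are borrowed.
Maxima of linear forms are familiar Lyapunov functions for queueing networks
(Dai and Weiss (1996), Down and Meyn (1997)), and looking back to the last visit
to zero is the classical argument for a single queue. A sign condition on the
faces of the orthant, similar to ours, is used for reflected Brownian motion by
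Sarantsev (2017, Corollary 3.2). The bound \eqref{eq:count} on the number of
spikes and the constant $c$ below already appear in Prasolov (2018). The
convolution step in Lemma~\ref{lem:noise} is the usual one for spread-out
distributions (Asmussen (2003), Chapter VII).

Section~\ref{sect:model} describes the model, reduces the theorem to a drift
lemma and a minorization lemma, and states two auxiliary results. These are
proved in Section~\ref{sect:aux}. Sections~\ref{sect:drift}
and~\ref{sect:minor} prove the drift and the minorization.

\section{Model and results}\label{sect:model}

We write $\|\bx\|=\max_i|x_i|$ and $\one=(1,\ldots,1)$, and we compare vectors
coordinatewise. Let $X$ be a left-continuous L\'evy process in $\mathbb{R}^N$
with jumps in $[0,\infty)^N$ and finite means $\Expect X_i(1)=-\nu_i$. We assume
that
\begin{equation}\label{eq:ac}
\text{for some $t_0>0$, the law of $X(t_0)$ has a non-zero absolutely continuous part.}
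\end{equation}
This holds, in particular, when the Gaussian part of $X$ is non-degenerate,
which is the form of the assumption used in Prasolov's proof.

Let $(\xi^{(k)}_{ji})_{j,i=1}^N$, $k\ge1$, be i.i.d.\ matrices, independent of
$X$, whose entries are strictly positive and have finite means $b_{ji}$. Put
$S_{ji}(n)=\sum_{k\le n}\xi^{(k)}_{ji}$, and denote the rows by
$S_j(n)=(S_{ji}(n))_{i=1}^N$ and $\bb_j=(b_{ji})_{i=1}^N$. Neuron $j$ spikes at
every time $s\ge0$ at which its state is zero. Immediately after its $k$-th
spike, row $j$ of the $k$-th matrix is added to the vector of states. Thus, for
an initial state $\bz\in\mathcal{Z}=[0,\infty)^N$,
\begin{equation}\label{eq:dyn}
Z^{\bz}(t)=\bz+X(t)+\sum_{j=1}^N S_j(\eta^{\bz}_j(t)),
\end{equation}
where $\eta^{\bz}_j(t)$ counts the spikes of neuron $j$ in $[0,t)$. The paths
are left-continuous and have no negative jumps, so they stay in $\mathcal{Z}$.

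\begin{Remark}\label{rem:markov}
Harris recurrence is a property of Markov processes. As in Prasolov (2018), we
take it as part of the model that $Z$ is Markov, with transition function
$P_t(\bz,\cdot)=\PB\{Z^{\bz}(t)\in\cdot\}$. This is so when the rows of each
matrix are independent, that is, when every spike draws a fresh vector of
signals. It may fail for dependent rows. The four lemmas below do not use the
Markov property.
\end{Remark}

The stability condition is
\begin{equation}\label{eq:cond}
\nu_i=\nu>0,\qquad b_{ij}=w_i>0,\qquad b_{ii}=H_i>w_i
\qquad\text{for all $i$ and all $j\ne i$.}
\end{equation}

\begin{Theorem}[Prasolov (2018)]\label{thr:main}
Under \eqref{eq:ac} and \eqref{eq:cond}, the Markov process $Z$ is Harris
positive recurrent. Its stationary distribution $\pi$ satisfies, for every
$\bz\in\mathcal{Z}$,
$$\sup_A|\PB\{Z^{\bz}(t)\in A\}-\pi(A)|\to0\quad\text{as }t\to\infty.$$
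\end{Theorem}

Define
$$d_i=H_i-w_i,\qquad q=\Big(1+\sum_{k=1}^N\frac{w_k}{d_k}\Big)^{-1},\qquad
p_i=\frac{qw_i}{d_i},\qquad c=q\nu,$$
and
$$V(\bz)=\max_i z_i-\bp\cdot\bz .$$
The weights $p_i$ are positive and add up to $1-q$, so $V(\bz)\ge q\|\bz\|$ on
$\mathcal{Z}$. The theorem rests on the following two lemmas.

\begin{Lemma}\label{lem:drift}
Assume \eqref{eq:cond}. For all sufficiently large $T$,
$$\Expect V(Z^{\bz}(T))\le\max\{V(\bz),\,cT\}-1
\quad\text{for every }\bz\in\mathcal{Z}.$$
\end{Lemma}

\begin{Lemma}\label{lem:minor}
Assume \eqref{eq:ac}. There is $h>0$ with the following property. For every
bounded $K\subset\mathcal{Z}$ and every sufficiently large integer $n$, there is
a non-zero measure $\psi$ such that
$$\PB\{Z^{\bz}(nh)\in\cdot\}\ge\psi\quad\text{for every }\bz\in K.$$
\end{Lemma}

We combine them by Foster's criterion in discrete time (Meyn and Tweedie (1993),
Theorems 11.3.4 and 13.3.3), in the following form. Let $P$ be a Markov kernel
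on $\mathcal{Z}$, and let $V$ be a finite non-negative Borel function, bounded
on a Borel set $K$. Suppose that $PV\le V-1+b\,\mathbb{I}_K$ for a constant $b$,
and that for some $n$ the measures $P^n(\bz,\cdot)$, $\bz\in K$, dominate a
common non-zero measure. Then the chain has a unique invariant distribution
$\pi$, and from any initial state it a.s.\ visits each set of positive
$\pi$-measure infinitely often. If it is also aperiodic, then
$P^n(\bz,\cdot)\to\pi$ in total variation for every $\bz$.

\begin{proof}[Proof of Theorem~\ref{thr:main}]
Let $T$ be a large multiple of $h$. By the two lemmas, the criterion applies to
$P=P_T$, with $b=cT$ and the bounded set $K=\{V\le cT\}$. The chain is
aperiodic: two states in different cyclic classes would have mutually singular
$n$-step laws for all $n$, contrary to Lemma~\ref{lem:minor} for this pair of
states. Hence $P_{nT}(\bz,\cdot)\to\pi$ in total variation.

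For each $s$, the distribution $\pi P_s$ is invariant for $P_T$, so it equals
$\pi$. The total variation distance between $P_t(\bz,\cdot)$ and $\pi$ is
therefore non-increasing in $t$, and so tends to zero. Finally, let $\pi(A)>0$.
For each $s\in[0,T)$, the chain $(Z^{\bz}(s+nT))_{n\ge0}$ a.s.\ visits $A$
infinitely often. Integrating over $s$, we see that $Z^{\bz}$ a.s.\ spends an
infinite time in $A$, which is Harris recurrence.
\end{proof}

\subsection{Spike counts and auxiliary results}

Let
$$D(t)=-\min_i\inf_{s\le t}X_i(s),\qquad
\sigma_j(x)=\min\{n:\ S_{jj}(n)>x\}.$$
If the $k$-th spike of neuron $j$ occurs at a time $s<t$, then \eqref{eq:dyn}
gives $0=Z^{\bz}_j(s)\ge-D(t)+S_{jj}(k-1)$. Consequently,
\begin{equation}\label{eq:count}
\eta^{\bz}_j(t)\le\sigma_j(D(t))\quad\text{for every }\bz\in\mathcal{Z}.
\end{equation}
In particular, spikes do not accumulate, and \eqref{eq:dyn} defines the process
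for all $t$.

The first auxiliary result is a law of large numbers for the centred part of
\eqref{eq:dyn},
$$M^{\bz}(t)=X(t)-\Expect X(t)
+\sum_{j=1}^N\big(S_j(\eta^{\bz}_j(t))-\eta^{\bz}_j(t)\,\bb_j\big).$$

\begin{Lemma}\label{lem:lln}
As $T\to\infty$, we have $\Expect\sup_{t\le T}\|M^{\bz}(t)\|=o(T)$ uniformly in
$\bz\in\mathcal{Z}$.
\end{Lemma}

The second concerns the noise alone.

\begin{Lemma}\label{lem:noise}
Assume \eqref{eq:ac}. There are $h,\ell>0$ and an open cube $Q$, with closure in
$(0,\infty)^N$, such that for every $n\ge1$
$$\PB\{X(nh)\in d\bx,\ D(nh)<\ell\}\ge g_n(\bx)\,d\bx,$$
where $g_n\ge0$ is a continuous function which is positive on
$nQ=\{n\bx:\bx\in Q\}$.
\end{Lemma}

\section{Proofs of auxiliary results}\label{sect:aux}

\subsection{Proof of Lemma~\ref{lem:lln}}

Let $W$ be a real random walk or L\'evy process with mean zero, and let
$\varepsilon>0$. Write $W=W'+W''$, where $W''$ is the centred sum of the jumps
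exceeding $r$ in absolute value. For large $r$, the mean total variation of
$W''$ per unit time is at most $\varepsilon$. The martingale $W'$ has bounded
jumps, hence a finite variance $v_\varepsilon$ per unit time. By Wald's
identities and Doob's $L^2$ inequality, every integrable stopping time $\sigma$
satisfies
\begin{equation}\label{eq:wald}
\Expect\sup_{t\le\sigma}|W(t)|\le
\varepsilon\,\Expect\sigma+2\sqrt{v_\varepsilon\,\Expect\sigma}.
\end{equation}
As $\varepsilon$ is arbitrary, the left-hand side is $o(T)$ whenever
$\Expect\sigma=O(T)$.

Taking $W(t)=X_i(t)+\nu_it$ and $\sigma=T$ deals with the first term of
$M^{\bz}$, and also shows that $\Expect D(T)=O(T)$. The renewal function
$\Expect\sigma_j(x)$ is $O(1+x)$, and $X$ is independent of the signals, so
$\Expect\sigma_j(D(T))=O(T)$. Now take $W(n)=S_{ji}(n)-nb_{ji}$ and
$\sigma=\sigma_j(D(T))$, in the filtration generated by the whole path of $X$
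and the first $n$ matrices. By \eqref{eq:count}, this bounds the remaining terms
of $M^{\bz}$ for all $\bz$ at once.\qed

\subsection{Proof of Lemma~\ref{lem:noise}}

We first check that $\PB\{X(1)>\bx\}>0$ for every $\bx\in\mathbb{R}^N$. This is
clear if the Gaussian part is non-degenerate. In general, let $I$ be the set of
coordinates in which $X$ has jumps. The other coordinates of $X(1)$ form a
Gaussian vector. It is non-degenerate, since by \eqref{eq:ac} no hyperplane
carries the law of $X(t_0)$. So these coordinates exceed any given levels with
positive probability. Let $Y$ be the sum of the jumps of norm greater than
$\delta$ up to time $1$, where $\delta>0$ is so small that such jumps occur in
every coordinate of $I$. Then $Y$ is independent of $X(1)-Y$. It is a compound
Poisson sum of non-negative vectors, so with positive probability all of its
coordinates in $I$ exceed any given level. The claim follows.

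Put $t_1=t_0+1$. By the claim and \eqref{eq:ac}, the absolutely continuous part
of the law of $X(t_1)$ gives positive mass to $(0,\infty)^N$. Since $D(t_1)$ is
a.s.\ finite, for some $\ell$ we have
$$\PB\{X(t_1)\in d\bx,\ D(t_1)<\ell\}\ge f(\bx)\,d\bx,$$
where $f\ge0$ is bounded, vanishes outside $(0,\infty)^N$, and has a positive
integral. Consider successive pieces of the path, each of which ends above its
starting point and falls less than $\ell$ below it in every coordinate. Their
concatenation also stays above $-\ell\one$. By independence of the increments,
$$\PB\{X(kt_1)\in d\bx,\ D(kt_1)<\ell\}\ge f^{*k}(\bx)\,d\bx,\qquad k\ge1.$$
As $f$ is bounded and integrable, $f^{*k}$ is continuous for $k\ge2$. In
particular, $f*f$ is positive on some open cube $Q$ with closure in
$(0,\infty)^N$, and then $f^{*2n}$ is positive on $Q+\dots+Q=nQ$. Take $h=2t_1$
and $g_n=f^{*2n}$.\qed

\section{Proof of Lemma~\ref{lem:drift}}\label{sect:drift}

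Let $u_i(\bx)=x_i-\bp\cdot\bx$, so that $V=\max_iu_i$ and $u_i(\one)=q$. By
\eqref{eq:cond},
$$\bp\cdot\bb_j=(1-q)w_j+p_jd_j=w_j.$$
Hence $u_i(\bb_i)=d_i$, while $u_i(\bb_j)=0$ for $j\ne i$. When we apply $u_i$
to \eqref{eq:dyn}, the mean effect of the other neurons therefore disappears:
\begin{equation}\label{eq:key}
u_i(Z^{\bz}(t))=u_i(\bz)-ct+d_i\,\eta^{\bz}_i(t)+u_i(M^{\bz}(t)).
\end{equation}
Put $R=\sup_{t\le T}\|M^{\bz}(t)\|$. On $[0,T]$, the last term of \eqref{eq:key}
is at most $2R$ in absolute value.

If neuron $i$ has no spike in $[0,T)$, then \eqref{eq:key} gives
$$u_i(Z^{\bz}(T))\le V(\bz)-cT+2R.$$
Otherwise, let $s$ be the time of its last spike in $[0,T)$. Then
$Z^{\bz}_i(s)=0$, so $u_i(Z^{\bz}(s))=-\bp\cdot Z^{\bz}(s)\le0$. Also,
$\eta^{\bz}_i(T)=\eta^{\bz}_i(s)+1$. Subtracting \eqref{eq:key} at time $s$ from
\eqref{eq:key} at time $T$, we get
$$u_i(Z^{\bz}(T))\le d_i+4R.$$
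Taking the maximum over $i$ yields the pathwise inequality
$$V(Z^{\bz}(T))\le\max\{V(\bz)-cT,\,0\}+\max_id_i+4R.$$
By Lemma~\ref{lem:lln}, for all large $T$ we have
$\max_id_i+4\,\Expect R\le cT-1$ for every $\bz$. It remains to take
expectations.\qed

\section{Proof of Lemma~\ref{lem:minor}}\label{sect:minor}

Take $h$, $\ell$ and $Q$ from Lemma~\ref{lem:noise}, and fix $m$ with
$mQ\subset(\ell,\infty)^N$. By \eqref{eq:dyn} and \eqref{eq:count},
$$X(mh)\le Z^{\bz}(mh)\le\bz+X(mh)+\sum_{j=1}^NS_j\big(\sigma_j(D(mh))\big).$$
The left-hand side lies in $mQ$ with positive probability. The right-hand side
is bounded, for all $\bz\in K$, by one a.s.\ finite random vector. So there are
$L>\ell$ and $\alpha>0$ such that
$$\PB\{Z^{\bz}(mh)\in[\ell,L]^N\}\ge\alpha\quad\text{for every }\bz\in K.$$

The increments of $X$ after time $mh$ are independent of $Z^{\bz}(mh)$. If
$Z^{\bz}(mh)=\by\in[\ell,L]^N$, no further spike occurs as long as
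$X(t)-X(mh)>-\ell\one$. By Lemma~\ref{lem:noise}, the conditional law of
$Z^{\bz}((m+n)h)$ then dominates $g_n(\bx-\by)\,d\bx$.

For all large $n$, the side of $nQ$ exceeds $L+1$. We can then choose a closed
unit cube $C$ such that the compact set
$\{\bx-\by:\ \bx\in C,\ \by\in[\ell,L]^N\}$ lies in $nQ$. On this set, $g_n$ is
at least some $\beta>0$. With $\lambda$ denoting Lebesgue measure, we conclude
that
$$\PB\{Z^{\bz}((m+n)h)\in A\}\ge\alpha\beta\,\lambda(A\cap C)$$
for every $\bz\in K$ and every Borel set $A$.\qed

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Asmussen, S. (2003). \textit{Applied Probability and Queues}, 2nd ed. Springer.

Burkitt, A. N. (2006). A review of the integrate-and-fire neuron model: I.
Homogeneous synaptic input. \textit{Biol. Cybern.} \textbf{95}, 1--19.

Cottrell, M. (1992). Mathematical analysis of a neural network with inhibitory
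coupling. \textit{Stochastic Process. Appl.} \textbf{40}, 103--126.

Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing
networks: a unified approach via fluid limit models. \textit{Ann. Appl. Probab.}
\textbf{5}, 49--77.

Dai, J. G. and Weiss, G. (1996). Stability and instability of fluid models for
reentrant lines. \textit{Math. Oper. Res.} \textbf{21}, 115--134.

Down, D. and Meyn, S. P. (1997). Piecewise linear test functions for stability
and instability of queueing networks. \textit{Queueing Systems} \textbf{27},
205--226.

Fricker, C., Robert, P., Saada, E. and Tibi, D. (1994). Analysis of some
networks with interaction. \textit{Ann. Appl. Probab.} \textbf{4}, 1112--1128.

Goncalves, B. P. I. (2023). An interacting neuronal network with inhibition:
theoretical analysis and perfect simulation. \textit{MathematicS In Action}
\textbf{12}, 3--22.

Meyn, S. P. and Tweedie, R. L. (1993). \textit{Markov Chains and Stochastic
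Stability}. Springer.

Prasolov, T. (2018). Stochastic stability of a system of perfect
integrate-and-fire inhibitory neurons. arXiv:1809.08878 (the version discussed
here). Published in \textit{Sib. \`Elektron. Mat. Izv.} \textbf{17} (2020),
971--987.

Sarantsev, A. (2017). Reflected Brownian motion in a convex polyhedral cone:
tail estimates for the stationary distribution. \textit{J. Theoret. Probab.}
\textbf{30}. Numbering as in arXiv:1509.01781.

\endgroup

\end{document}
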